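# Rectified equilibrium layers rarely compute the MAP estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Equilibrium Dimensions (PED) is a deep equilibrium layer obtained from the stationarity condition of a latent variable model. For smooth nonlinearities and small weights, its fixed point is the maximum a posteriori (MAP) estimate of the latent. We ask how often this remains true for the ReLU, on data drawn from the model itself. For every well-conditioned weight matrix with small leverage scores that obeys the PED spectral constraint, and Gaussian biases of a suitable scale, the probability is exponentially small in the latent dimension $l$. The reason is that the MAP estimate holds many units exactly at their thresholds. For fixed $l$ and evenly spread weights, we determine the law of the number of such units up to constant factors: it equals $j$ with probability of order $\beta^{l-j}$, where $\beta$ is the scale of the biases. For small $\beta$, the MAP estimate is therefore typically a vertex of a hyperplane arrangement, and is locally constant in the observation.

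## 1 Introduction

An implicit layer is specified by an equation that its output must satisfy. In a deep equilibrium model (DEQ) (Bai et al., 2019), this is a fixed point equation. When the equation is also the optimality condition of an estimator, the output of the layer and its derivatives acquire a statistical meaning.

Tsuchida and Ong (2022) obtain such layers, called PED, from nonlinear versions of exponential family PCA. For a smooth nonlinearity and a spectral constraint on the weights, they prove that the fixed point is unique and is the MAP estimate. For the ReLU, their layer contains a hard dropout mask, and they argue that its fixed points are local optima. This leaves a basic question: is the MAP estimate among those fixed points at all?

One might expect so. The objective is a strongly convex quadratic on every activation region, and it is differentiable outside a set of measure zero. However, a unit with a negative observation contributes a convex kink, and a kink can hold a minimiser with positive probability. We quantify this effect for the global minimiser of the nonconvex objective.

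**Contributions.**

- We show that the MAP estimate satisfies the PED equation with a *fractional* dropout mask. Almost surely, it is a fixed point of the layer only when no unit is at its threshold (Proposition 1).
- We prove a non-asymptotic inequality, with absolute constants, for the number of units at their thresholds (Theorem 1). It bounds the probability that any fixed point is the MAP estimate, and so applies to every solver. With $d$ observed coordinates, the bound can be as small as $(Cl/d)^{l/2}$.
- We prove matching lower bounds in each fixed latent dimension, for every value of this number (Theorem 2).

## 2 Background and notation

**The rectified-mean Gaussian model.** Fix $W\in\mathbb R^{d\times l}$ with rows $w_i^\top$. Draw independent biases $B\sim\mathcal N(0,\beta^2\mathsf I)$, latent $Z\sim\mathcal N(0,\mathsf I)$ and noise $\varepsilon\sim\mathcal N(0,\mathsf I)$, and observe
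$$Y=\mathrm{ReLU}(WZ+B)+\varepsilon .$$
A latent prior with precision $\lambda$ reduces to this case on replacing $W$ by $W/\sqrt\lambda$. Write $u_\pm=\max(\pm u,0)$. Given $(W,B,Y)$, the MAP estimate $Z^*$ minimises
$$F(z)=\tfrac12\|z\|^2+\sum_{i=1}^d\ell(w_i^\top z+b_i,\,y_i),\qquad \ell(\eta,y)=\tfrac12\eta_+^2-y\eta_+ .\tag{1}$$
This is also ridge regression for one ReLU neuron, with $d$ samples and known offsets $b_i$.

**The PED layer.** Let $\Theta$ be the Heaviside function, with any fixed value at $0$. The layer outputs a fixed point of
$$f(z)=W^\top\big(Y\odot\Theta(Wz+B)-\mathrm{ReLU}(Wz+B)\big).\tag{2}$$
The spectral constraint of Tsuchida and Ong (2022, Assumption 2) reads $\|W^\top W\|_2<1$.

**Pinned units.** Unit $i$ is *pinned* if $w_i^\top Z^*+b_i=0$. We write $K$ for the set of pinned units and $k=|K|$.

**Matrices and constants.** $W_J$ consists of the rows indexed by $J$. The leverage scores are $h_i=w_i^\top(W^\top W)^{-1}w_i$. They sum to $l$, so $h=\max_i h_i\ge l/d$. Unnumbered positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

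## 3 Where the MAP estimate lies

### 3.1 A bound in all dimensions

**Setup.** We first relate the question to the number $k$.

**Proposition 1.** *Let $\beta>0$. Almost surely:*

*(a) $Z^*$ is unique and the rows of $W_K$ are linearly independent, so $k\le l$.*

*(b) $Z^*=W^\top\big(Y\odot P-\mathrm{ReLU}(WZ^*+B)\big)$, where $P_i=\Theta(w_i^\top Z^*+b_i)$ for $i\notin K$ and $0<P_i<1$ for $i\in K$. Moreover, $Z^*=f(Z^*)$ if and only if $k=0$.*

*(c) For all observations in a neighbourhood of $Y$, every minimiser of (1) lies in $Z^*+\ker W_K$.*

The proof is in Appendix A. Our main result needs one assumption, in which $C_0\ge1$ is an absolute constant.

**Assumption 1.** *For some $\gamma>0$, we have $\gamma\mathsf I\preceq W^\top W\preceq\mathsf I$ and $C_0\sqrt h\le\beta\le1$.*

The upper bound on $W^\top W$ is the PED constraint. The lower bound on $\beta$ spreads the thresholds over the range that the pre-activations visit. For example, let $d$ be large with $d\ge Cl$, and draw the entries of $W$ from $\mathcal N(0,1/(4d))$. With high probability, Assumption 1 then holds with $\gamma=1/16$ whenever $C\sqrt{(l+\log d)/d}\le\beta\le1$.

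**Results.**

**Theorem 1.** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1)$ such that, under Assumption 1,*
$$\mathbb E\Big[c_0^{\,k}\,\big(1+c_0\gamma/\beta\big)^{l-k}\Big]\le1.\tag{3}$$
*In particular, for $0\le m\le l$,*
$$\mathbb P\big(Z^*=f(Z^*)\big)\le(1+c_0\gamma/\beta)^{-l},\qquad \mathbb P(k\le l-m)\le c_0^{-l}(\beta/\gamma)^m .$$

The proof is in Appendix B. We move a set of thresholds onto the minimiser and make their kinks convex. Done correctly, this preserves global optimality, so we never have to locate the competing local minima. We then show that the modified samples carry much more probability than the original ones.

Applying Jensen's inequality to (3) gives
$$\frac{\mathbb E k}{l}\ge\frac{\log(1+c_0\gamma/\beta)}{\log(1+c_0\gamma/\beta)+\log(1/c_0)} .$$
For fixed $\gamma$, a positive fraction of the latent directions is therefore pinned on average. This fraction tends to one as $\beta\to0$, uniformly in $l$ and $d$.

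### 3.2 The exact order in fixed dimension

The rate in Theorem 1 is attained when the rows are short and point in all directions.

**Assumption 2.** *For some $\mu\ge1$, all $i$ and all $v\in\mathbb R^l$,*
$$\|w_i\|\le\mu/\sqrt d,\qquad \sum_i(w_i^\top v)_+\ge\sqrt d\,\|v\|/\mu .$$

**Theorem 2.** *There are $c,C,d_0$ depending only on $l$ and $\mu$ such that, under Assumptions 1 and 2 and for $d\ge d_0$,*
$$c\,\beta^{\,l-j}\le\mathbb P(k=j)\le C\,\beta^{\,l-j},\qquad j=0,\dots,l .$$
*In particular, $\mathbb P\big(Z^*=f(Z^*)\big)\asymp\beta^l$.*

The proof is in Appendix C. The lower bound reverses the modification used for Theorem 1. The main step is to show that the global minimiser does not favour unusually dense clusters of thresholds.

**The MAP encoder is a quantiser.** With probability $1-O(\beta)$ we have $k=l$, and then $Z^*=-W_K^{-1}B_K$. The observation only selects the set $K$. By Proposition 1(c), $\partial Z^*/\partial Y=0$. In contrast, consider a fixed point of (2) inside a region with active set $S$. Its derivative with respect to $Y_S$ is $(\mathsf I+W_S^\top W_S)^{-1}W_S^\top$, which has the rank of $W_S$.

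### 3.3 Related work and other considerations

**Minima on kinks.** Laurent and von Brecht (2018) prove that ReLU networks with the hinge loss have no differentiable local minima except flat ones. Their loss is harmonic on each region. Ours is strongly convex on each region, so that argument does not apply. Franz et al. (2019) find, by simulation and the replica method, a phase of the linear perceptron whose minima have as many contacts as degrees of freedom. Theorem 2 is a rigorous statement of this kind for (1). In identified broken-line regression, Feder (1975) shows that the corners of the objective do not obstruct the usual asymptotic theory. In our setting, the spectral constraint keeps the total signal bounded as $d$ grows.

**Counting local minima.** A single ReLU neuron can have exponentially many local minima (Safran and Shamir, 2016). Liu (2020) and Karhadkar et al. (2023) study which activation regions contain differentiable ones. Kac–Rice formulas count local minima of empirical risks (Montanari and Saeed, 2026), including nonsmooth risks (Wang et al., 2026). Such counts do not identify the global minimiser. We know of no earlier bound on the probability that the global minimiser of (1) is a point of differentiability.

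**Persistence.** For $l=1$, a heuristic explains the rate. Around a smooth minimum, $F$ resembles an integrated random walk, and the quadratic term takes over after about $n=\beta^{-2}$ thresholds. Such a walk stays positive with probability of order $n^{-1/4}$ (Sinai, 1992). The two sides together give $\beta$. Our proofs do not use this result. Closer in spirit is Molchan (2017), who relates persistence to the contact set of a convex minorant.

**Tools.** Our parameterisation of stationary points resembles the normal map of Robinson (1992). We also borrow switching from combinatorics, sprinkling from percolation, and determinantal sampling (Kulesza and Taskar, 2012).

## 4 Illustration on 1D and 2D latent spaces

**One unit.** Let $d=l=1$, $W=1/2$, $B=1$ and $Y=-12$, so the threshold is at $z=-2$. For $z<-2$ we have $f(z)=0$, and for $z>-2$ we have $f(z)<-6$. Hence no fixed point lies off the threshold. The MAP estimate is $Z^*=-2$, with mask $P=1/3$. Thus the layer has no fixed point for $\Theta(0)\in\{0,\frac12,1\}$, although the spectral constraint holds. The existence assertion in Theorem 2 of Tsuchida and Ong (2022) therefore requires fractional masks.

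**Many units in the plane.** Let $w_i=d^{-1/2}\big(\cos(2\pi i/d),\sin(2\pi i/d)\big)$ and $\beta=C_0\sqrt{2/d}$. For large $d$, both assumptions hold with $\gamma=1/2$ and $\mu=4$. The $d$ threshold lines divide the plane into cells, edges and vertices, and Theorem 2 gives the following.

| Location of $Z^*$ | Probability | Fractional mask entries | Fixed point of (2) |
|---|---|---|---|
| Vertex | $1-O(d^{-1/2})$ | 2 | no |
| Edge | $\asymp d^{-1/2}$ | 1 | no |
| Cell | $\asymp d^{-1}$ | 0 | yes |

## 5 Discussion and conclusion

Under the spectral constraint, the MAP estimate of the rectified model typically lies where the derivation of the PED layer does not apply. A layer that is meant to output this estimate must allow dropout values strictly between zero and one.

Our results concern exact equality and derivatives. They do not say that fixed points are far from $Z^*$, or that they make poor features. We assume a Gaussian likelihood, and biases drawn independently of the fixed weights. The larger weights used to generate data in the experiments of Tsuchida and Ong (2022) fall outside the spectral constraint. We have not optimised the constants, and those of Theorem 2 depend on $l$. The exact rate for growing $l$, and the extension to hierarchical latents, remain open.

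## Appendix A: The law of the minimiser

**General position and uniqueness.** If $W_J$ has dependent rows, then almost surely $B_J$ is not in its range. Hence the rows whose thresholds pass through any one point are independent.

The function $F$ is coercive. The map $Y\mapsto\min F$ is concave, so it is differentiable almost everywhere. Every minimiser $z$ supplies the supergradient $-\mathrm{ReLU}(Wz+B)$, so almost surely all minimisers share this vector. The set of $z$ with a given value of $\mathrm{ReLU}(Wz+B)$ is convex, and $F$ is strictly convex on it. This proves Proposition 1(a).

**Stationarity.** Let $z$ be a minimiser, let $\eta=Wz+B$, and let $K=\{i:\eta_i=0\}$. For $i\notin K$, put $g_i=(\eta_i-y_i)\mathbf 1\{\eta_i>0\}$. The directional derivatives at $z$ satisfy
$$\Big(z+\sum_{i\notin K}g_iw_i\Big)^{\!\top}v-\sum_{i\in K}y_i(w_i^\top v)_+\ge0 .$$
Taking $v\in\ker W_K$ shows that $z=-W^\top g$ for a unique choice of $(g_i)_{i\in K}$. Taking $W_Kv=\pm e_i$ gives $0\le g_i\le-y_i$ for $i\in K$.

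**Configurations.** A *state* is a triple $\xi=(y,\eta,g)$ of one of two kinds.

- A *free* state has $\eta\ne0$ and $g=(\eta-y)\mathbf 1\{\eta>0\}$. These states carry the measure $dy\,d\eta$.
- A *pinned* state has $\eta=0$ and $0\le g\le-y$. These states carry the measure $dy\,dg$.

In both cases $g=\eta_+-Py$ for some $P\in[0,1]$, so $|g|\le|y|+|\eta|$.

A *configuration* is $\omega=(\xi_1,\dots,\xi_d,x)$ with $x\in\mathbb R^l$, and configurations carry the product measure. Each one determines
$$z=-W^\top g,\qquad B=\eta-Wz,\qquad Z=z+x,\qquad Y=y .$$
For the resulting objective,
$$F(z+v)-F(z)=\tfrac12\|v\|^2+\sum_iD_{\xi_i}(w_i^\top v),\qquad D_\xi(u)=\ell(\eta+u,y)-\ell(\eta,y)-gu.\tag{4}$$
Call $\omega$ *optimal* if (4) is nonnegative for all $v$. Almost every sample $(B,Y,Z)$ corresponds to exactly one optimal configuration, which has $z=Z^*$.

For almost every $u$,
$$D_\xi'(u)-u_+=\big[(\eta+u)_+-\eta_+-u_+\big]-y\big(\mathbf 1\{\eta+u>0\}-P\big),$$
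and the square bracket has modulus at most $|\eta|$. Integrating gives
$$\big|D_\xi(u)-\tfrac12u_+^2\big|\le(|y|+|\eta|)\,|u|.\tag{5}$$
For a pinned state,
$$D_\xi(u)=\tfrac12u_+^2+(-y-g)u_++g\,u_-.\tag{6}$$

**Lemma 1.** *Let $\phi(\omega)$ be the model density of $(B,Y,Z)$, and let $S=\{i:\eta_i>0\}$. The optimal configuration has density*
$$p(\omega)=\mathbf 1\{\omega\text{ optimal}\}\,\mathcal J(\omega)\,\phi(\omega),\qquad \mathcal J=\det(W_KW_K^\top)\,\det\big((\mathsf I+W_S^\top W_S)|_{\ker W_K}\big).$$
*The last factor is the determinant of the restricted quadratic form.*

*Proof.* Fix $(S,K)$. If $W_K$ has dependent rows, this pattern has probability zero and $\mathcal J=0$.

Otherwise, the map $(y,(\eta_{K^c},g_K),x)\mapsto(Y,B,Z)$ is linear and block triangular, with identity first and last diagonal blocks. Since $B=\eta+WW^\top g$, column $i$ of the middle block is $WW^\top e_i$ for $i\in K$, is $e_i+WW^\top e_i$ for $i\in S$, and is $e_i$ otherwise.

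Let $\Pi$ be the orthogonal projector onto $\ker W_K$. A Schur complement gives the determinant $\det(W_KW_K^\top)\det(\mathsf I+W_S\Pi W_S^\top)$. By Sylvester's identity this equals $\mathcal J>0$. The lemma follows by changing variables. ∎

*Proof of Proposition 1(b) and (c).* For $i\in K$, put $P_i=-g_i/y_i$. By Lemma 1, almost surely $P_i\in(0,1)$ and $P_i\ne\Theta(0)$. We have $Z^*-f(Z^*)=\sum_{i\in K}(P_i-\Theta(0))y_iw_i$, which vanishes only if $K$ is empty. This proves (b).

For (c), let $Y^{(n)}\to Y$, with minimisers $z^{(n)}=-W^\top g^{(n)}$. Coercivity and uniqueness give $z^{(n)}\to Z^*$. Thus $g_i^{(n)}\to g_i$ for $i\notin K$. The same then holds for $i\in K$, because the rows of $W_K$ are independent. If some $i\in K$ were free infinitely often, its limit $g_i$ would be $0$ or $-y_i$, contradicting $0<P_i<1$. ∎

From now on Assumption 1 holds, so $\|w_i\|^2\le h_i$. Define
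$$\psi_i(\omega)=1+y_i^2+\frac{b_i^2+(w_i^\top z)^2+(w_i^\top Z)^2}{\beta^2}+\frac{(w_i^\top W^\top B)^2}{\beta^4}.$$
Since $\eta_i=b_i+w_i^\top z$ and $\beta\le1$, both $\eta_i^2/\beta^2$ and $g_i^2$ are at most $C\psi_i$.

**Lemma 2.** *Suppose $\omega'$ differs from $\omega$ only in the states indexed by $J$. Put $\Delta=z'-z=-W^\top(g'-g)$ and*
$$\Gamma=\sum_{i\in J}\big(\psi_i(\omega)+y_i'^2+\eta_i'^2/\beta^2\big)+\|\Delta\|^2/\beta^2 .$$
*Then, with an absolute constant $C$,*
$$\|Y'-Y\|^2+\|B'-B\|^2/\beta^2+\|\Delta\|^2\le C\Gamma,\qquad \phi(\omega')\ge e^{-C\Gamma}\phi(\omega).$$

*Proof.* The first claim follows from $B'-B=\eta'-\eta-W\Delta$. For the second, up to an additive constant,
$$-2\log\phi=\|B\|^2/\beta^2+\|Z\|^2+\sum_i\big(y_i-(\eta_i+w_i^\top x)_+\big)^2 .$$
We have
$$\|B'\|^2-\|B\|^2=2\sum_{i\in J}\big[b_i(\eta_i'-\eta_i)+(w_i^\top W^\top B)(g_i'-g_i)\big]+\|B'-B\|^2\le C\beta^2\Gamma,$$
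$$\|Z'\|^2-\|Z\|^2=-2\sum_{i\in J}(w_i^\top Z)(g_i'-g_i)+\|\Delta\|^2\le C\Gamma .$$
In the last sum in $-2\log\phi$, only the terms with $i\in J$ change, because $x$ is fixed. Their new values total at most $C\Gamma$, since $x=Z-z$. ∎

Let $\kappa=h/\beta^2$, so that $h\le\kappa\le C_0^{-2}$. Define
$$\Psi(\omega)=l+\sum_ih_i\big(y_i^2+b_i^2/\beta^2\big)+\kappa\big(\|z\|^2+\|Z\|^2+\|W^\top B\|^2/\beta^2\big).$$
The function $\sqrt\Psi$ is a seminorm of $(1,Y,B,z,Z)$. Using $\|W\|_2\le1$ and the first claim of Lemma 2, we obtain
$$\sum_ih_i\psi_i\le\Psi,\qquad \Psi(\omega)\le2\Psi(\omega')+C\kappa\Gamma.\tag{7}$$

**Lemma 3.** *With absolute constants, $\mathbb Ee^{c\|Z^*\|^2}\le e^{Cl}$, and $\mathbb Ee^{t\Psi}\le e^{C_1tl}$ for $0\le t\le c_1/\kappa$.*

*Proof.* The map $a(z)=\mathrm{ReLU}(Wz+B)-\mathrm{ReLU}(B)$ is 1-Lipschitz and vanishes at $0$. We have
$$2F(z)=\|z\|^2+\|\varepsilon+a(Z)-a(z)\|^2-\|Y\|^2 .$$
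Thus $F(Z^*)\le F(0)$ gives
$$\|Z^*\|^2\le2\big(\varepsilon+a(Z)\big)^\top a(Z^*)-\|a(Z^*)\|^2\le2\varepsilon^\top a(Z^*)+\|Z\|^2 .$$

Condition on $B$ and put $G_r=\sup_{\|z\|\le r}\varepsilon^\top a(z)$. The Sudakov–Fernique inequality (see Vershynin, 2018) gives $\mathbb EG_r\le r\sqrt l$. Also, $G_r$ is $r$-Lipschitz in $\varepsilon$. If $r<\|Z^*\|\le2r$, then $\|Z\|^2\ge r^2/2$ or $G_{2r}\ge r^2/4$. By Gaussian concentration, each event has probability at most $e^{-cr^2}$ when $r\ge16\sqrt l$. Summing over dyadic $r$ proves the first claim.

For the second, use $y_i^2\le3\big(\varepsilon_i^2+b_i^2+(w_i^\top Z)^2\big)$. This gives $\Psi\le l+\kappa\|Z^*\|^2+q$, where $q$ is a nonnegative quadratic form in the standard Gaussian vector $(\varepsilon,B/\beta,Z)$. Its operator norm is at most $5\kappa$ and its trace is at most $12l$. When $t\kappa$ is small enough, $\mathbb Ee^{2tq}\le e^{48tl}$. Jensen's inequality and the first claim give $\mathbb Ee^{2t\kappa\|Z^*\|^2}\le e^{Ctl}$. Cauchy–Schwarz completes the proof. ∎

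## Appendix B: Proof of Theorem 1

All constants in this appendix are absolute, and $\omega$ has density $p$.

**Pinning more units.** Take independent uniform variables $U_i,U_i'$ on $[0,1]$. For each free unit, define a pinned state $\xi_i'$ by
$$g_i'=|y_i|+|\eta_i|+U_i,\qquad -y_i'-g_i'=|y_i|+|\eta_i|+U_i' .$$
For $J$ disjoint from $K$, let $\omega^J$ be $\omega$ with these states substituted on $J$. Let $\Delta_J$ and $\Gamma_J$ be the corresponding quantities in Lemma 2. By (5) and (6), $D_{\xi_i'}\ge D_{\xi_i}$ everywhere. By (4), $\omega^J$ is therefore optimal.

Let $\nu(\xi)=(2\pi\beta)^{-1}\exp(-y^2/2-\eta^2/2\beta^2)$, which is a probability density on free states. For any fixed $J$ and any function $T\ge0$,
$$\mathbb E\Big[\mathbf 1\{J\cap K=\emptyset\}\,\frac{p(\omega^J)}{p(\omega)}\,T(\omega^J)\prod_{i\in J}\nu(\xi_i)\Big]\le\mathbb E\big[\mathbf 1\{J\subseteq K\}\,T(\omega)\big].\tag{8}$$
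To see this, write the left side as an integral over $\omega$ and $(\xi_i')_{i\in J}$. The factor $p(\omega)$ cancels, and the conditional density of the new states is at most one. The old states on $J$ then integrate out against $\nu$.

Take $T=2^{-k}e^{t\Psi}$ and sum (8) over all $J$. The right side becomes $\mathbb Ee^{t\Psi}$.

**The ratio of Jacobians.** Put $m=l-k$. Let $\Sigma$ be the orthogonal projector of $\mathbb R^d$ onto $W(\ker W_K)$, and write $\Sigma_J$ for its principal submatrix on $J$. The projector has rank $m$. It satisfies $\Sigma_{ii}\le h_i$ for all $i$, and $\Sigma_{ii}=0$ for $i\in K$. Also $W\Pi W^\top\succeq\gamma\Sigma$.

Passing from $\omega$ to $\omega^J$ multiplies the first factor of $\mathcal J$ by
$$\det(W_J\Pi W_J^\top)\ge\gamma^{|J|}\det\Sigma_J .$$
The rows in $J$ vanish on $\ker W_{K\cup J}$. The new second factor is therefore the determinant of the old quadratic form, restricted to a subspace of codimension at most $|J|$. That form has eigenvalues in $[1,2]$, so by interlacing its determinant falls by a factor of at most $2^{|J|}$.

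Combining these bounds with Lemma 2 and $\nu(\xi_i)\ge(2\pi\beta)^{-1}e^{-C\psi_i}$ gives
$$\mathbb Ee^{t\Psi}\ge\mathbb E\Big[2^{-k}\sum_{J\cap K=\emptyset}\Big(\frac{\gamma}{8\pi\beta}\Big)^{|J|}\det\Sigma_J\;e^{\,t\Psi(\omega^J)-C_2\Gamma_J}\Big].\tag{9}$$

**Averaging over $J$.** For a constant $M$ chosen below, put
$$c_0=\frac{e^{-M}}{8\pi},\qquad\tau=\frac{c_0\gamma}{\beta},\qquad\theta=\frac\tau{1+\tau}.$$
Given $\omega$ and the uniform variables, let $Q(J)=\tau^{|J|}\det\Sigma_J/(1+\tau)^m$. This is the determinantal law with marginal kernel $\tau\Sigma(\mathsf I+\tau\Sigma)^{-1}=\theta\Sigma$ (Kulesza and Taskar, 2012, Section 2). In particular, $J$ avoids $K$, and for $i\ne j$,
$$Q(i\in J)=\theta\Sigma_{ii},\qquad Q(i,j\in J)=\theta^2(\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2).$$

Write $a_i=g_i'-g_i$ for free units and $a_i=0$ otherwise. Then
$$\mathbb E_Q\|\Delta_J\|^2=\theta\sum_i\Sigma_{ii}a_i^2\|w_i\|^2+\theta^2\Big\|\sum_i\Sigma_{ii}a_iw_i\Big\|^2-\theta^2\sum_{i,j}\Sigma_{ij}^2\,a_ia_j\,w_i^\top w_j .$$
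The last sum is nonnegative by the Schur product theorem. Each of the other two terms is at most $\theta h\sum_ih_ia_i^2$.

Now $a_i^2+y_i'^2\le C\psi_i$ and $h\le\beta^2$. The first part of (7) therefore yields
$$C_2\,\mathbb E_Q\Gamma_J\le C_3\,\theta\,\Psi(\omega),$$
where $C_3$ depends on neither $M$ nor $C_0$. If $C_0$ is large enough, the second part of (7) gives
$$\mathbb E_Q\Psi(\omega^J)\ge(\tfrac12-C\kappa)\Psi(\omega)\ge\tfrac14\Psi(\omega).$$

**Conclusion.** Set $t=4C_3\theta$ and $M=4C_1C_3$. The exponent in (9) then has nonnegative mean under $Q$. Since $\mathbb E_Q|J|=\theta m$, Jensen's inequality bounds the sum over $J$ in (9):
$$(1+\tau)^m\,\mathbb E_Qe^{M|J|+t\Psi(\omega^J)-C_2\Gamma_J}\ge(1+\tau)^me^{M\theta m}.$$
Enlarge $C_0$ so that $4C_3\le c_1C_0^2$. Lemma 3 then gives $\mathbb Ee^{t\Psi}\le e^{M\theta l}$. Hence
$$\mathbb E\big[(2e^{M\theta})^{-k}(1+\tau)^{l-k}\big]\le1 .$$
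As $c_0\le(2e^{M\theta})^{-1}$, this proves (3).

The first consequence follows from Proposition 1(b). For the second, (3) implies $\mathbb E(\gamma/\beta)^{l-k}\le c_0^{-l}$. Markov's inequality applies when $\beta\le\gamma$, and the claim is trivial otherwise. ∎

## Appendix C: Proof of Theorem 2

Constants may now depend on $l$ and $\mu$, and $d$ is large. Assumption 2 and Cauchy–Schwarz give $W^\top W\succeq\mu^{-2}\mathsf I$. The upper bounds thus follow from Theorem 1.

For the lower bounds, recall that $\beta\ge d^{-1/2}$, and put
$$\delta=\beta/d,\qquad s=\beta/\sqrt d\ \ge\ 1/d .$$
These are the typical spacings of the thresholds, measured in pre-activation and in latent space respectively.

**Classes of rows.** Partition the ball of radius $\mu$ into $r_0\le C$ sets of diameter at most $1/(4\mu)$. Group the indices by the set that contains $\sqrt d\,w_i$, and discard groups with fewer than $d/(2\mu^2r_0)$ members. Call the remaining $r$ groups *classes*. Each has at least $cd$ members.

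For a unit vector $v$, the discarded rows contribute at most $d/(2\mu)$ to $\sum_i(\sqrt d\,w_i^\top v)_+\ge d/\mu$. Hence some retained row has $\sqrt d\,w_i^\top v\ge1/(2\mu)$. It follows that for every $v$ there is a class all of whose members satisfy
$$w_i^\top v\ge\frac{\|v\|}{4\mu\sqrt d}.\tag{10}$$

### C.1 Few thresholds pass close to the minimiser

Call $N=\{i:|\eta_i|\le\delta\}$ the *close set* of the optimal configuration. It contains $K$.

**Lemma 4.** *There is a constant $C$ such that $\sum_{i\in N}(1+|y_i|)\le C$ with probability at least $4/5$.*

*Proof.* By Lemma 3, there is a ball $\mathbb B$ about $0$, of constant radius at least one, that contains both $Z$ and $Z^*$ with probability at least $9/10$. Condition on a value $Z\in\mathbb B$. The pairs $(b_i,y_i)$ are then independent, and all estimates below are uniform in $Z$.

Let $\hat z$ be the lexicographically first minimiser of $F$ on $\mathbb B$. Put $\chi_i=1+|b_i|+|y_i|$. For large $d$, the $i$th summand of (1) is $\mu\chi_i/\sqrt d$-Lipschitz on $\mathbb B$.

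Call $z'\in\mathbb B$ *$a$-stable* if
$$F(z'')\ge F(z')-a\|z''-z'\|/\sqrt d\qquad\text{for all }z''\in\mathbb B .$$
Let $\mathcal S_a(z)$ be the event that an $a$-stable point lies within distance $as$ of $z$. These events increase with $a$. Define
$$V(a)=s^{-l}\int_{\mathbb B}\mathbb P\big(\mathcal S_a(z)\big)\,dz,\qquad A=\sup_{a\ge1}a^{-4l}V(a).$$
Trivially $V(a)\le Cd^l$, so $A$ is finite. We will show that $A\le C$.

For $z\in\mathbb B$ and $1\le R\le\sqrt d$, say that unit $i$ is *near* if $|w_i^\top z+b_i|\le R\delta$, and *far* otherwise. Since $|w_i^\top z|\le C\beta$, a unit is near with probability $\asymp R/d$. Conditionally on either outcome, every exponential moment of $\chi_i$ is bounded by a constant.

*Step 1: decoupling.* Let $\Xi_z\ge0$ depend only on which units are near and on their pairs $(b_i,y_i)$. We claim that, for each constant $C_*$,
$$s^{-l}\int_{\mathbb B}\mathbb E\big[\Xi_z\,\mathbf 1\{\|\hat z-z\|\le C_*Rs\}\big]dz\le C(1+A)R^{4l}\sup_z(\mathbb E\,\Xi_z^2)^{1/2}.\tag{11}$$

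Fix $z$. Generate each unit from three independent sources: a draw conditioned to be near, a draw conditioned to be far, and a coin that selects between them. Let $F^\circ$, $\chi_i^\circ$ and $\mathcal S_a^\circ(z)$ refer to the sample made entirely of far draws. That sample is independent of $\Xi_z$. On $\mathbb B$, the difference $F-F^\circ$ is $\mu H/\sqrt d$-Lipschitz, where
$$H=\sum_{i\text{ near}}(\chi_i+\chi_i^\circ).$$

Let $\mathcal G$ be the event $\sum_ie^{\chi_i^\circ}\le Cd$. The centred sum has $4l$th moment $O(d^{2l})$, so $\mathbb P(\mathcal G^c)\le Cd^{-2l}$. On $\mathcal G$,
$$\mathbb E[e^H\mid\text{far draws}]\le\prod_i\big(1+CRe^{\chi_i^\circ}/d\big)\le e^{CR}.$$
Hence, for a constant $C_4$ and all integers $n\ge0$,
$$\mathbb P(H>2^nC_4R\mid\text{far draws})\le\exp(-2^n)\qquad\text{on }\mathcal G.\tag{12}$$
The case $n=0$ gives
$$\mathbb P\big(\mathcal S_a^\circ(z)\cap\mathcal G\big)\le2\,\mathbb P\big(\mathcal S_{a+\mu C_4R}(z)\big).\tag{13}$$

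If $\|\hat z-z\|\le C_*Rs$ and $H\le2^nC_4R$, then $\hat z$ witnesses the event $\mathcal S^\circ_{C2^nR}(z)$. Split according to the least such $n$, and apply Cauchy–Schwarz conditionally on the far draws. Treat $\mathcal G^c$ by Cauchy–Schwarz as well. By (12) and (13), the expectation in (11) is at most
$$C(\mathbb E\,\Xi_z^2)^{1/2}\Big(d^{-l}+\sum_{n\ge0}\exp(-2^{n-2})\,\mathbb P\big(\mathcal S_{C2^nR}(z)\big)\Big).$$
Integrating over $z$ and using $V(a)\le Aa^{4l}$ proves (11).

*Step 2: sprinkling.* Let $a_0\le a\le d^{1/4}$, where $a_0$ is a large constant, and take $R=a^2$. For a constant $L$ chosen below, let $E_i$ be the event that unit $i$ is near and $y_i\in[-L-1,-L]$. Then $\mathbb P(E_i)\ge c_LR/d$.

Independently for each $i$, with probability $a/d$, redraw unit $i$ conditionally on $E_i$. Relative to the original law, the new sample has density
$$\Lambda_z=\prod_i(1+X_i),\qquad X_i=\frac ad\Big(\frac{\mathbf 1_{E_i}}{\mathbb P(E_i)}-1\Big).$$
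This depends only on the near units. We have $\mathbb EX_i=0$, $|X_i|\le C_L$ and $\mathbb EX_i^2\le C_L/d$. Therefore $\mathbb E\Lambda_z^8$ is bounded by a constant depending on $L$.

Suppose the original sample satisfies $\mathcal S_a(z)$, with stable point $z'$. Suppose also that $\sum_i\chi_i\le Cd$, which fails with probability at most $Cd^{-l}$. By the Chebyshev and Markov inequalities, the following both hold with conditional probability at least $1/2$:

- every class has at least $ca$ redrawn members;
- the old values $\chi_i$ of the redrawn units sum to at most $Ca$.

In particular, at most $Ca$ units are redrawn.

A redrawn unit has pre-activation of modulus at most $2\mu R\delta$ at $z'$. Between $z'$ and $z'+v$, its term $-y_i\eta_+$ therefore grows by at least $L(w_i^\top v)_+-2\mu(L+1)R\delta$. Its term $\frac12\eta_+^2$ is $C/\sqrt d$-Lipschitz on $\mathbb B$. By (10), the new objective $\tilde F$ satisfies
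$$\tilde F(z'+v)-\tilde F(z')\ge(cL-C)\frac{a\|v\|}{\sqrt d}-C(L+1)aR\delta$$
whenever $z'+v\in\mathbb B$, with $c,C$ independent of $L$.

Fix $L$ with $cL-C\ge1$. Since $\delta\sqrt d=s$, every minimiser of $\tilde F$ on $\mathbb B$ lies within $C_*Rs$ of $z$, for a constant $C_*$. We have shown that
$$\mathbb P\big(\mathcal S_a(z)\big)\le2\,\mathbb E\big[\Lambda_z\mathbf 1\{\|\hat z-z\|\le C_*Rs\}\big]+Cd^{-l}.$$

The measure $s^{-l}\mathbf 1\{\|\hat z-z\|\le C_*Rs\}\,dz\,d\mathbb P$ has total mass at most $CR^l$. Apply Hölder's inequality for this measure, followed by (11) with $\Xi_z=\Lambda_z^4$:
$$V(a)\le C+CR^{3l/4}\big((1+A)R^{4l}\big)^{1/4}\le C(1+A)^{1/4}a^{7l/2}.$$
The range $a\le a_0$ follows by monotonicity. For $a\ge d^{1/4}$ we have $V(a)\le Cd^l\le Ca^{4l}$. Thus $A\le C(1+A)^{1/4}$, and since $A$ is finite, $A\le C$.

*Step 3: conclusion.* Take $R=1+\mu$ and $\Xi_z=\mathbf 1\{\sum_{i\text{ near}}\chi_i>t\}$. Markov's inequality gives $\mathbb E\,\Xi_z^2\le C/t$.

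Suppose $Z^*\in\mathbb B$ and $\sum_{i\in N}(1+|y_i|)>t$. Then $\hat z=Z^*$, and $\Xi_z=1$ for all $z\in\mathbb B$ within distance $s$ of $Z^*$. These $z$ have volume at least $cs^l$. By (11), the event has probability at most $Ct^{-1/2}$. Choose $t$ to make this at most $1/10$, and average over $Z$. ∎

### C.2 Releasing the pinned units

We release all close units, pin $j$ others, and surround the minimiser with steep convex kinks that keep it globally optimal.

Let $\mathcal H$ be the set of configurations with $p(\omega)>0$ that satisfy both of the following:

- $\|z\|$, $\|Z\|$, $\|W^\top B\|/\beta$ and $\sum_{i\in N}(1+|y_i|)$ are at most $M$;
- at least half the members of each class have $|y_i|\le M$ and $|b_i|\le M\beta$.

By Lemmas 3 and 4 and Markov's inequality, $\mathbb P(\mathcal H)\ge1/2$ for a large constant $M$. Call a class member *spare* if it obeys the last two bounds and is not in $N$. On $\mathcal H$, each class has at least $cd$ spare members, and each of them has $|\eta_i|\le C\beta$.

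**Plans.** Fix $j\in\{0,\dots,l\}$. A *plan* for $\omega\in\mathcal H$ is a tuple $\alpha=(K,N,J,I)$ such that:

- $K$ and $N$ are the pinned and close sets of $\omega$;
- $J$ consists of $j$ spare units with $\det(W_JW_J^\top)\ge c_2d^{-j}$;
- $I$ consists of one spare unit from each class and is disjoint from $J$.

By (10), the sum of $w_iw_i^\top$ over spare units is at least $c\,\mathsf I$. By Cauchy–Binet, the determinants $\det(W_JW_J^\top)$ over all $j$-subsets of spare units therefore sum to at least $c$. There are at most $d^j$ of them, and each is at most $(\mu^2/d)^j$. For a small constant $c_2$, at least $cd^j$ subsets thus qualify. So every $\omega\in\mathcal H$ has at least $cd^{j+r}$ plans.

Let $\mathcal H_\alpha$ be the set of configurations that have $\alpha$ as a plan. Then
$$\sum_\alpha\mathbb P(\mathcal H_\alpha)\ge c\,d^{j+r}.\tag{14}$$

**The modification.** Given $\omega\in\mathcal H_\alpha$, form $\omega'$ by choosing any new states in the ranges below. The constant $M'$ will be large.

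| Units | New state | Volume per unit |
|---|---|---|
| $N$ | free, $\eta'\in[-2\beta,-\beta]$, $y'\in[-1,0]$ | $\beta$ |
| $J$ | pinned, $y'\in[-1,0]$ | $1/2$ |
| $I$ | free, $\eta'\in[-\delta/(8\mu^2),0)$, $y'\in[-M'-1,-M']$ | $\delta/(8\mu^2)$ |

The configuration $\omega'$ has pinned set $J$ and close set $J\cup I$. We check that it is optimal.

First let $\|v\|\le s/\mu$, so that $|w_i^\top v|\le\delta$ for all $i$. No unit outside $J\cup I$ crosses its threshold, so its term in (4) is nonnegative. Units in $J\cup I$ have $y_i'\le0$, so their losses are convex and their terms are nonnegative too.

Now let $\|v\|>s/\mu$, and write $u=w_i^\top v$. By (5), each changed unit satisfies $D_{\xi_i}(u)\le\frac12u_+^2+C|u|$. Its new term satisfies
$$D_{\xi_i'}(u)\ge\tfrac12u_+^2-3|u|+\mathbf 1\{i\in I\}\,M'(u+\eta_i')_+ .$$
For $i\in I$ we have $|\eta_i'|\le\|v\|/(8\mu\sqrt d)$. By (10), some $i\in I$ therefore has $u+\eta_i'\ge\|v\|/(8\mu\sqrt d)$. At most $M+l+r$ units change. The right side of (4) thus increases by at least
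$$\Big(\frac{M'}{8\mu}-C\Big)\frac{\|v\|}{\sqrt d},$$
where $C$ does not depend on $M'$. Fixing $M'\ge8\mu C$ makes $\omega'$ optimal.

**Comparing probabilities.** Write $n=|N|$ and $k=|K|$. Since $\|w_i\|\le\mu\beta$, each changed unit has $\psi_i(\omega)\le C$, and $\|\Delta\|\le C\beta$. Lemma 2 gives $\phi(\omega')\ge c\,\phi(\omega)$. Also $\mathcal J(\omega)\le Cd^{-k}$ and $\mathcal J(\omega')\ge c_2d^{-j}$. Hence
$$p(\omega')\ge c\,d^{k-j}\,p(\omega).\tag{15}$$

The new states fill a set of volume at least $c\beta^n\delta^r$. For any fixed value of the unchanged coordinates, the old states lie in a set of volume at most $C\delta^{n-k}\beta^{j+r}$.

Let $\mathcal T_{J,I}$ be the event that the pinned set is $J$ and the close set is $J\cup I$. Integrate (15) over the old states, the new states and the unchanged coordinates. This gives
$$\mathbb P(\mathcal T_{J,I})\ge c\,d^{k-j}\frac{\beta^n\delta^r}{\delta^{n-k}\beta^{j+r}}\,\mathbb P(\mathcal H_\alpha)=c\,\beta^{k-j}d^{\,n-j-r}\,\mathbb P(\mathcal H_\alpha).$$

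Multiply by $d^{-n}$ and sum over all plans. The events $\mathcal T_{J,I}$ are disjoint, and on each of them exactly $j$ units are pinned. For fixed $(J,I)$, the weights $d^{-|N|}$ over all pairs $K\subseteq N$ sum to at most $(1+2/d)^d\le e^2$. Finally, $\beta^{k-j}\ge\beta^{l-j}$. By (14),
$$e^2\,\mathbb P(\text{exactly }j\text{ units are pinned})\ge c\,\beta^{l-j}d^{-j-r}\sum_\alpha\mathbb P(\mathcal H_\alpha)\ge c\,\beta^{l-j}.$$
This is the lower bound of Theorem 2. ∎
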